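# Minimax rates for latent variable graphical models with replicates, without tail assumptions

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Replicates make it possible to estimate a semiparametric exponential family graphical model in the presence of latent variables. The available guarantee, however, requires sub-exponential data and a fixed number of replicates, and its rate is not optimal. In this paper, we determine the minimax rate. Suppose that there are $p$ observed variables, each with at most $s$ observed neighbours, and that subject $i$ has $R_i\ge2$ replicates. Let $N=\sum_i(R_i-1)$. Under a local nondegeneracy condition and a bound on the operator norm of the interaction matrix, we estimate the parameters of every node with $\ell_q$ error of order
$$s^{1/q}\{\log(ep/s)/N\}^{1/2}\quad(1\le q\le2),\qquad s^{1/q}(\log p/N)^{1/2}+s\log p/N\quad(2<q\le\infty),$$
once $N$ exceeds a constant multiple of $s\log(ep/s)$. No moment needs to exist, and no restricted eigenvalue condition is assumed. The first rate is optimal for $s\le(p-1)/4$, and the second if also $s\le p^{1/2-\kappa}$ for a fixed $\kappa>0$. For data with four moments, we also give a polynomial-time estimator and a test for a single edge.

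*Some key words:* Heavy tail; Latent variable; Minimax rate; Replicate; Semiparametric exponential family graphical model.

## 1. INTRODUCTION

Undirected graphical models describe conditional dependence among many variables. When some relevant variables are unmeasured, the graph of the remaining ones can be dense and misleading (Chandrasekaran et al., 2012). Tan et al. (2016) showed that replicates resolve this difficulty. If the latent variables are constant within a subject, then a pairwise conditional likelihood eliminates them, together with the unknown base measures.

Their main result, Theorem 1, concerns $n$ subjects with a fixed number of replicates and sub-exponential variables. It bounds the $\ell_q$ error at a node by a multiple of $s^{1/q}(\log^5p/n)^{1/2}$, divided by a curvature constant of the sample Hessian. For unbounded variables it requires $s^2\log^9p=o(n)$. The curvature constants are studied only for Gaussian data.

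Without latent variables, Yang et al. (2018) obtained the $\ell_2$ rate $(s\log p/n)^{1/2}$ in the same semiparametric model. They also require sub-exponential tails and $s^2\log^9p=o(n)$, together with a sparse eigenvalue condition. Jin et al. (2020) allowed serially dependent replicates and piecewise constant confounders, with error bounds for the Gaussian case. Other authors have removed eigenvalue conditions in fully observed models whose variables are discrete or bounded (Wu et al., 2019; Shah et al., 2021). For Gaussian models, Ren et al. (2015) found the optimal entrywise rate, $(\log p/n)^{1/2}+s\log p/n$.

In this paper, we show that the optimal Gaussian rates are attainable in the semiparametric model with latent variables, in all $\ell_q$ norms at once and with arbitrarily heavy tails. The numbers of replicates may be unequal and may grow. Table 1 compares the results.

*Table 1. Guarantees in the semiparametric model, up to constants*

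| | Latent variables | Tails | Sample size | Squared $\ell_2$ error |
|---|---|---|---|---|
| Tan et al. (2016) | Yes | Sub-exponential | $n\gg s^2\log^9p$ | $s\log^5p/n$ |
| Yang et al. (2018) | No | Sub-exponential | $n\gg s^2\log^9p$ | $s\log p/n$ |
| Theorem 1 | Yes | Arbitrary | $N\gtrsim s\log(ep/s)$ | $s\log(ep/s)/N$ |
| Theorem 3, polynomial time | Yes | Four moments | $N\gtrsim s\log p$ | $s\log p/N$ |

Several of our tools are known. Pairwise conditioning is used by Liang & Qin (2000), and passing to the sum and difference of two copies is classical in statistical mechanics (Ginibre, 1970). Daskalakis et al. (2025) used the Hubbard–Stratonovich transform to bound the curvature of the Ising pseudolikelihood. Choosing weights to minimise a worst-case bias follows Donoho (1994), Javanmard & Montanari (2014) and Hirshberg & Wager (2021). The main new step is Lemma S2. It uses an exchangeable pair to construct bounded weights that linearise the model up to a quadratic remainder, whatever the tails.

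## 2. A MODEL FOR REPLICATES AND TWO ESTIMATORS

### 2·1. Review of the model with latent variables

In the model of Tan et al. (2016), the observed and latent variables have joint density proportional to $\exp\{\sum_{j<k}\beta^*_{jk}x_jx_k+\sum_jf_j(x_j)\}$, with unknown functions $f_j$. The replicates of a subject share the latent variables and are independent given them. Conditioning on the latent variables changes only the base measure of each observed node. We condition on them throughout, and work under the following more general assumption.

*Assumption* 1. The observations $X_i^r\in\mathbb R^p$ $(i=1,\ldots,n;\ r=1,\ldots,R_i)$ are independent, $R_i\ge2$, and the law of $X_i^r$ is proportional to
$$\exp(x^{\rm T}B^*x/2)\prod_{k=1}^p\mu_{ik}({\rm d}x_k).\tag{1}$$
Here $B^*=(\beta^*_{jk})$ is symmetric, with zero diagonal and at most $s$ nonzero entries in each column. The $\mu_{ik}$ are unknown $\sigma$-finite measures for which (1) has finite positive mass.

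The parameter of interest at node $j$ is $\beta_j^*\in\mathbb R^{p-1}$, the $j$th column of $B^*$ without its diagonal entry. We take $p\ge3$ and $1\le s\le p-1$.

### 2·2. From replicates to a model for signs

Divide the replicates of each subject into disjoint pairs. This gives $m=\sum_i\lfloor R_i/2\rfloor$ pairs, where $N/2\le m\le N$. Let $D_1,\ldots,D_m$ be the differences within pairs; they are independent. Let $D$ be a vector whose law is the average of their laws. From now on, $D_j$ and $D_k$ denote coordinates of $D$, the index $t$ is reserved for pairs, and $|D|$ is the vector of absolute values.

PROPOSITION 1. *Under Assumption 1, the conditional law of $D_t$ given $|D_t|$ has mass function proportional to $\exp(d^{\rm T}B^*d/4)$ on $\{d:|d|=|D_t|\}$. The same holds for $D$.*

Put $Y_j={\rm sign}(D_j)$ and $W_j=|D_j|D_{-j}/2$. Proposition 1 implies
$$E(Y_j\mid |D_j|,D_{-j})=\tanh(\beta_j^{*\rm T}W_j),\tag{2}$$
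which is a form of Proposition 1 of Tan et al. (2016).

Both of our estimators use two folds. Let $I_1,\ldots,I_m$ be independent Bernoulli$(1/2)$ variables, independent of the data, and write
$$P_1f=\frac2m\sum_tI_tf(D_t),\qquad P_2f=\frac2m\sum_t(1-I_t)f(D_t).$$
Each has expectation $Ef(D)$. For $u\in\mathbb R^m$, the notation $P_2(uf)$ means that the $t$th term is multiplied by $u_t$. Define
$$\lambda=\Big(\frac{\log p}N\Big)^{1/2},\qquad L_r=r\log\frac{ep}r,\qquad\epsilon^2=\frac{L_s+s\log(eN/s)}N.\tag{3}$$
The estimators involve the constant $K\ge1$ from the assumptions in §3·2, and tuning constants $C_0$ and $C_1$.

### 2·3. A balanced estimator

Fix $j$. Let $\pi_\beta=\tanh(\beta^{\rm T}W_j)$ and $\mathcal B=\{\beta\in\mathbb R^{p-1}:\|\beta\|_0\le s,\ \|\beta\|_\infty\le K\}$. For each set of $r$ coordinates, take a $1/2$-net of its unit sphere with at most $5^r$ points, and let $\mathcal N_r$ be the union of these nets.

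*Algorithm* 1. Balanced estimator of $\beta_j^*$.

1. Compute the pilot estimator
$$\tilde\beta_j\in\mathop{\rm arg\,min}_{\beta\in\mathcal B}P_1(Y_j-\pi_\beta)^2.\tag{4}$$
2. Form the set $\mathcal C=\{\beta\in\mathcal B:\|\beta-\tilde\beta_j\|_2^2+P_2(\pi_\beta-\pi_{\tilde\beta_j})^2\le C_0\epsilon^2\}$.
3. For each $a\in\mathcal N_1\cup\cdots\cup\mathcal N_s$, choose $\hat u_a\in[-C_0,C_0]^m$ to minimise
$$b_a(u)=\max_{\beta\in\mathcal C}\big|P_2\{u(\pi_\beta-\pi_{\tilde\beta_j})\}-a^{\rm T}(\beta-\tilde\beta_j)\big|.\tag{5}$$
4. Return a point $\hat\beta_j\in\mathcal C$ that minimises
$$\max_{1\le r\le s}\ \max_{a\in\mathcal N_r}L_r^{-1/2}\big|P_2\{\hat u_a(Y_j-\pi_\beta)\}\big|.\tag{6}$$

Each minimisation is of a continuous function on a compact set, and ties are broken by a fixed measurable rule. In particular, the weights do not depend on the signs $Y_j$ in the second fold. Algorithm 1 searches over all supports, so it is not a polynomial-time procedure.

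### 2·4. A polynomial-time estimator and a pairwise test

Let $\bar D_k=D_k1(|D_k|\le1/\lambda)$ and $\bar W_j=1(|D_j|\le K)|D_j|\bar D_{-j}/2$. Our second pilot estimator is
$$\tilde\beta_j\in\mathop{\rm arg\,min}_{\beta\in\mathbb R^{p-1}}\big[P_1\{\log\cosh(\beta^{\rm T}\bar W_j)-Y_j\beta^{\rm T}\bar W_j\}+C_0\lambda\|\beta\|_1\big].\tag{7}$$
This is the penalised logistic loss of Tan et al. (2016), with covariates truncated in the spirit of Fan et al. (2021) and Zhu & Zhou (2021).

We correct each entry using the two-by-two table of signs $(Y_j,Y_k)$. Put $\tilde\rho_{jk}=\sum_{l\ne j,k}\tilde\beta_{jl}\bar D_l$. Let $\omega_{jk}$ be the indicator that $|D_j|,|D_k|\in[K^{-1},K]$ and $|\tilde\rho_{jk}|,|\tilde\rho_{kj}|\le3K^2$. Define
$$\psi_{jk}(\theta)=\omega_{jk}Y_jY_k\exp\{-(\theta D_jD_k+D_j\tilde\rho_{jk}+D_k\tilde\rho_{kj})/2\}.\tag{8}$$
This is a bounded version of the doubly robust estimating function for an odds ratio (Chen, 2007; Tchetgen Tchetgen et al., 2010). With $\psi_{tjk}$ denoting its value at the $t$th pair, and $0/0=0$, set
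$$\check\beta_{jk}\in\mathop{\rm arg\,min}_{|\theta|\le K}|P_2\psi_{jk}(\theta)|,\qquad T_{jk}(\theta)=\frac{\sum_{t:I_t=0}\psi_{tjk}(\theta)}{\{\sum_{t:I_t=0}\psi_{tjk}^2(\theta)\}^{1/2}}.\tag{9}$$

*Algorithm* 2. Polynomial-time estimator of $B^*$.

1. Solve the convex problem (7) for every $j$.
2. Compute every $\check\beta_{jk}$ by bisection; the function $P_2\psi_{jk}$ is monotone.
3. Let $\tau=C_1(\lambda+s\lambda^2)$. Return as $\hat\beta_{jk}$ the point of $[\check\beta_{jk}-\tau,\check\beta_{jk}+\tau]$ closest to $\tilde\beta_{jk}$.

## 3. THEORETICAL RESULTS

### 3·1. Notation

We write $\|\cdot\|_{\rm op}$ for the operator norm and $\Phi$ for the standard normal distribution function, and set $1/\infty=0$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $K$ and may change from line to line.

### 3·2. Parameter estimation

We first state the assumptions. Define the events
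$$G_k=\{K^{-1}\le|D_k|\le K,\ |(B^*D)_k|\le K\}.$$

*Assumption* 2. For all $j\ne k$, we have $|\beta^*_{jk}|\le K$ and ${\rm pr}(G_j\cap G_k)\ge K^{-1}$.

*Assumption* 3. We have $\|B^*\|_{\rm op}\le K$.

Assumption 2 asks that, in a fixed fraction of the pairs, nodes $j$ and $k$ both vary and their neighbours do not nearly determine the direction of variation. Some such condition is necessary. If $D_jD_k=0$ almost surely, then in each subject one of the two nodes is constant, and $\beta^*_{jk}$ can be absorbed into the base measures.

Both assumptions hold in the following examples, with $K$ depending only on $K_0$ and, in Example 3, on $\alpha$. This is verified in §S2·2.

*Example* 1. Gaussian model: $X_i^r$ has an arbitrary mean depending on $i$, and precision matrix $\Theta$ with $\|\Theta\|_{\rm op}\le K_0$ and $\max_k(\Theta^{-1})_{kk}\le K_0$. This covers the setting of Theorem 2 of Tan et al. (2016) whenever the smallest eigenvalue of their covariance matrix is bounded below.

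*Example* 2. Ising model: $\mu_{ik}(\{x\})=\exp(\theta_{ik}x)$ on $\{0,1\}$, with $|\theta_{ik}|\le K_0$ and $\max_j\|\beta_j^*\|_1\le K_0$.

*Example* 3. Heavy-tailed counts: $\mu_{ik}(\{x\})=(1+x)^{-1-\alpha}\exp(-\theta_{ik}x)$ on $\{0,1,\ldots\}$, with $0<\alpha<1$, $0\le\theta_{ik}\le K_0$, $\beta^*_{jk}\le0$ and $\max_j\sum_k|\beta_{jk}^*|^\alpha\le K_0$. When $\theta_{ik}=0$, the variable $X^r_{ik}$ has infinite mean.

Our main result is the following.

THEOREM 1. *There are constants $C_0$ and $C$, depending only on $K$, with the following property. Suppose that Assumptions 1–3 hold and $N\ge Cs\log(ep/s)$. Then, with probability at least $1-p^{-1}$, the output of Algorithm 1 satisfies, simultaneously for all $j$ and $q$,*
$$\|\hat\beta_j-\beta_j^*\|_q\le Cs^{1/q}\Big\{\frac{\log(ep/s)}N\Big\}^{1/2}\qquad(1\le q\le2),\tag{10}$$
$$\|\hat\beta_j-\beta_j^*\|_q\le C\Big\{s^{1/q}\Big(\frac{\log p}N\Big)^{1/2}+\frac{s\log p}N\Big\}\qquad(2<q\le\infty).\tag{11}$$

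These rates cannot be improved, even for Gaussian data without latent variables. Let $\mathcal G_s$ be the class of models in which every $X_i^r$ is $N(0,\Theta^{-1})$, where $\Theta$ has eigenvalues in $[1/2,2]$ and at most $s$ nonzero off-diagonal entries per column. This class is contained in Example 1 with $K_0=2$.

THEOREM 2. *Let $s\le(p-1)/4$, $N\ge s\log(ep/s)$ and $1\le q\le\infty$. For any $R_1,\ldots,R_n\ge2$ and any estimator $\hat\beta_1$,*
$$\sup_{\mathcal G_s}{\rm pr}\big(\|\hat\beta_1-\beta_1^*\|_q\ge x\big)\ge1/4$$
*for $x=cs^{1/q}\{\log(ep/s)/N\}^{1/2}$, where $c$ is an absolute constant. If also $s\le p^{1/2-\kappa}$ for some $\kappa>0$, the same holds for $x=c_\kappa(s^{1/q}\lambda+s\lambda^2)$, where $c_\kappa>0$ depends only on $\kappa$.*

Theorem 2 uses standard constructions, and its second part adapts that of Ren et al. (2015). Its role is to show that latent variables, unknown base measures and heavy tails together cost only a constant factor.

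For the polynomial-time estimator we add a moment condition.

*Assumption* 4. We have $\max_kE(D_k^4)\le K$.

THEOREM 3. *There are constants $C_0$, $C_1$ and $C$, depending only on $K$, with the following property. Suppose that Assumptions 1–4 hold and $N\ge Cs\log p$. Then, with probability at least $1-p^{-1}$, the output of Algorithm 2 satisfies, for all $j$ and $1\le q\le\infty$,*
$$\|\hat\beta_j-\beta_j^*\|_q\le Cs^{1/q}\lambda(1+s\lambda)^{\max(0,\,1-2/q)}.$$

In the range covered by the second part of Theorem 2, this bound is optimal for $q\le2$ and for $q=\infty$. It is optimal for every $q$ if $N\ge s^2\log p$, which is weaker than the scaling required by Tan et al. (2016).

*Remark* 1. For $q>2$, the improvement on Tan et al. (2016) includes a power of $s$. Their bound is divided by the minimum, over a cone, of $s^{1/q}v^{\rm T}Hv/(\|v_S\|_1\|v\|_q)$, where $H$ is the sample Hessian and $S$ is the support, of size $s$. Take $v$ supported on $S$, with one entry $\pm1$ and the others $\pm s^{-1/2}$, and average over the signs. This shows that the minimum is at most $2s^{1/q-1/2}\max_kH_{kk}$. When the diagonal of $H$ is bounded, their bound is therefore at least of order $(s\log^5p/n)^{1/2}$. In particular, the lower bound on this minimum stated in their Theorem 2 does not hold uniformly in $s$ for $q>2$.

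*Remark* 2. The proofs of the upper bounds use only the independence of the $D_t$ and Proposition 1. With random latent variables and one pair per subject, both hold unconditionally. The results then apply with $N=n$ and with unconditional probabilities in Assumptions 2 and 4.

In that setting, suppose that the variables are uniformly sub-exponential, as in Tan et al. (2016), and that $\max_j\|\beta_j^*\|_1$ is bounded. Then Assumptions 3 and 4 hold. Assumption 2 holds as soon as the diagonal entries of their expected Hessians are bounded below. Indeed, these entries are at most $E(D_j^2D_k^2)/4$, so the Paley–Zygmund inequality gives ${\rm pr}(|D_jD_k|\ge c)\ge c$. Markov's inequality then bounds $|D_j|$, $|D_k|$, $|(B^*D)_j|$ and $|(B^*D)_k|$ by a constant outside an event of probability $c/2$.

### 3·3. Pairwise test

Inference on a single edge is possible without Assumption 3 if the pilot (4) is used.

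THEOREM 4. *Suppose that $N\ge Cs\log p$, with $C$ sufficiently large, and that either*

(a) *Assumptions 1 and 2 hold, and (8) uses the pilot (4) with $\bar D=D$; or*

(b) *Assumptions 1–4 hold, and (8) uses the pilot (7), with $C_0$ as in Theorem 3.*

*Then $\max_{j\ne k}|\check\beta_{jk}-\beta^*_{jk}|\le C(\lambda+s\lambda^2)$ with probability at least $1-p^{-1}$. If $K$ is fixed, $p\to\infty$ and $s\log p=o(N^{1/2})$, then $T_{jk}(\beta^*_{jk})$ converges in distribution to $N(0,1)$ for any $j\ne k$.*

Thus the test that rejects $\beta^*_{jk}=0$ when $|T_{jk}(0)|>\Phi^{-1}(1-\alpha/2)$ has asymptotic level $\alpha$. Unlike the decorrelated score test of Tan et al. (2016), it needs no sparsity of the inverse Hessian.

## 4. DISCUSSION

The design enters the minimax rate only through $N$, which lies between half the total number of measurements and that total. For a fixed budget and fixed $K$, all designs with at least two replicates per subject therefore have the same rate. Our constants are not optimised, and they grow exponentially in a power of $K$. The algorithms also take $K$ and an upper bound $s$ on the degree as inputs.

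We have not shown that the rates of Theorem 1 are attainable in polynomial time without moments, or for $2<q<\infty$ when $s\log p\ll N\ll s^2\log p$. Like Tan et al. (2016), we assume that replicates are independent given the latent variables.

## REFERENCES

Chandrasekaran, V., Parrilo, P. A. & Willsky, A. S. (2012). Latent variable graphical model selection via convex optimization. *Ann. Statist.* **40**, 1935–67.

Chen, H. Y. (2007). A semiparametric odds ratio model for measuring association. *Biometrics* **63**, 413–21.

Daskalakis, C., Kandiros, V. & Yao, R. (2025). Estimating Ising models in total variation distance. arXiv:2511.21008.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22**, 238–70.

Fan, J., Wang, W. & Zhu, Z. (2021). A shrinkage principle for heavy-tailed data: high-dimensional robust low-rank matrix recovery. *Ann. Statist.* **49**, 1239–66.

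Ginibre, J. (1970). General formulation of Griffiths' inequalities. *Commun. Math. Phys.* **16**, 310–28.

Hirshberg, D. A. & Wager, S. (2021). Augmented minimax linear estimation. *Ann. Statist.* **49**, 3206–27.

Javanmard, A. & Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.* **15**, 2869–909.

Jin, Y., Ning, Y. & Tan, K. M. (2020). Exponential family graphical models: correlated replicates and unmeasured confounders, with applications to fMRI data. arXiv:2012.05158.

Ledoux, M. & Talagrand, M. (1991). *Probability in Banach Spaces*. Berlin: Springer.

Liang, K.-Y. & Qin, J. (2000). Regression analysis under non-standard situations: a pairwise pseudolikelihood approach. *J. R. Statist. Soc.* B **62**, 773–86.

Liang, T., Rakhlin, A. & Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. In *Proc. 28th Conf. Learning Theory*.

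Massart, P. (2007). *Concentration Inequalities and Model Selection*. Berlin: Springer.

Ren, Z., Sun, T., Zhang, C.-H. & Zhou, H. H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Ann. Statist.* **43**, 991–1026.

Shah, A., Shah, D. & Wornell, G. W. (2021). On learning continuous pairwise Markov random fields. In *Proc. 24th Int. Conf. Artificial Intelligence and Statistics*.

Tan, K. M., Ning, Y., Witten, D. M. & Liu, H. (2016). Replicates in high dimensions, with applications to latent variable graphical models. *Biometrika* **103**, 761–77.

Tchetgen Tchetgen, E. J., Robins, J. M. & Rotnitzky, A. (2010). On doubly robust estimation in a semiparametric odds ratio model. *Biometrika* **97**, 171–80.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. New York: Springer.

van de Geer, S. A. (2008). High-dimensional generalized linear models and the lasso. *Ann. Statist.* **36**, 614–45.

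van der Vaart, A. W. & Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. New York: Springer.

Wu, S., Sanghavi, S. & Dimakis, A. G. (2019). Sparse logistic regression learns all discrete pairwise graphical models. In *Adv. Neural Info. Proces. Syst.* **32**.

Yang, Z., Ning, Y. & Liu, H. (2018). On semiparametric exponential family graphical models. *J. Mach. Learn. Res.* **19**. arXiv:1412.8697.

Zhu, Z. & Zhou, W. (2021). Taming heavy-tailed features by shrinkage. In *Proc. 24th Int. Conf. Artificial Intelligence and Statistics*.

---

# Supplementary material

## S1. LIST OF NOTATION

When $j$ is fixed, we drop it from $\beta_j^*$, $\tilde\beta_j$, $\hat\beta_j$, $Y_j$, $W_j$ and $\bar W_j$. We write
$$\delta_\beta=\pi_\beta-\pi_{\beta^*},\qquad H^2(\beta)=E(\delta_\beta^2),\qquad U=Y-\pi_{\beta^*}.$$
In expectations of functions of $D$, estimators are held fixed. The standard results that we use are stated in §S7.

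The sequence $L_r$ is increasing for $r\le p$, and $\max(r,1+\log p)\le L_r\le2r\log p$. If $N\ge L_s$, then
$$\epsilon^2\le3(L_s/N)^{1/2},\qquad\epsilon^2\le C(s\lambda^2+N^{-2/3}).\tag{S1}$$
The first bound follows from $x\log(e/x)\le2x^{1/2}$ on $(0,1]$. For the second, use $\log(eN/s)\le5\log p$ if $N\le p^4$, and $s\le N^{1/4}$ otherwise. The sample size conditions in Theorems 1, 3 and 4 thus make $\epsilon$ and $\lambda$ smaller than any prescribed constant.

We have the identity $\cosh^2x\,\{\tanh(x+\xi)-\tanh x\}=\tanh\xi/(1+\tanh x\tanh\xi)$. Hence, for $|x|\le M$ and all real $\xi$,
$$\begin{aligned}|\tanh(x+\xi)-\tanh x|&\ge c|\tanh\xi|,\\ \big|\cosh^2x\,\{\tanh(x+\xi)-\tanh x\}-\tanh\xi\big|&\le C\tanh^2\xi,\end{aligned}\tag{S2}$$
where the constants depend only on $M$.

## S2. PROOF OF PROPOSITION 1 AND VERIFICATION OF THE EXAMPLES

### S2·1. Proof of Proposition 1

With respect to $\prod_k(\mu_{ik}\otimes\mu_{ik})$, a pair of replicates has density proportional to
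$$\exp\{(x+x')^{\rm T}B^*(x+x')/4\}\exp(d^{\rm T}B^*d/4),\qquad d=x-x'.$$
Exchanging $x_k$ and $x_k'$ preserves the reference measure and $x+x'$, and changes the sign of $d_k$ only. So the law of $D_t$, multiplied by $\exp(-d^{\rm T}B^*d/4)$, is invariant under all coordinate sign changes. This property is equivalent to the claim, and it is preserved by averaging laws. ∎

### S2·2. Verification of the examples

In Example 1, $B^*={\rm diag}(\Theta)-\Theta$ is a difference of two positive definite matrices of norm at most $K_0$, so $\|B^*\|_{\rm op}\le K_0$. Also $D\sim N(0,2\Theta^{-1})$, so ${\rm var}(D_k)\in[2/K_0,2K_0]$. The variable $(B^*D)_k=\Theta_{kk}E(D_k\mid D_{-k})$ has variance at most $2K_0^3$. Hence ${\rm pr}(G_k)\ge3/4$ for large $K$, which gives Assumption 2.

In Examples 2 and 3, the absolute row sums of $B^*$ are bounded, which gives Assumption 3. In Example 3, each full conditional has a nonincreasing likelihood ratio with respect to the law proportional to $(1+x)^{-1-\alpha}$. A single replicate $X$ therefore satisfies ${\rm pr}(X_l>x)\le Cx^{-\alpha}$, and
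$${\rm pr}\Big(\sum_l|\beta^*_{jl}|X_l>y\Big)\le\sum_lE\min(|\beta^*_{jl}|X_l/y,1)\le Cy^{-\alpha}.$$

Thus, in both examples, there is a constant $y$ such that $\sum_{l\ne j,k}|\beta^*_{jl}|X_l$ and $\sum_{l\ne j,k}|\beta^*_{kl}|X_l$ are both at most $y$ with probability at least $1/2$. Given such values of the other coordinates, each of $(X_j,X_k)=(0,0)$ and $(1,1)$ has probability bounded below. If one replicate takes the first form and the other takes the second, then $G_j\cap G_k$ holds for large $K$.

Finally, in Example 3 with $\theta_{ik}=0$, all coordinates other than $k$ vanish with positive probability. On that event $X_k$ has infinite conditional mean.

## S3. PROOF OF THEOREM 1

### S3·1. Some technical lemmas

Fix $j$. The following lemmas are proved in §S6. The first constructs a bounded perturbation of $W$ that moves it in every direction.

LEMMA S1. *Under Assumptions 1–3, there are constants $c_1,M>0$ and an exchangeable pair $(D,D')$ with the following properties. We have $|D'|=|D|$, and $D'_k=D_k$ unless $k\ne j$ and $\max(|D_j|,|D_k|)\le K$. Let $W'=|D_j|D'_{-j}/2$, $V=W-W'$ and $A=\{\max(|\beta^{*\rm T}W|,|\beta^{*\rm T}W'|)\le M\}$. Then, for all $v\in\mathbb R^{p-1}$,*
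$$E(v^{\rm T}V)^2\le K^4\|v\|_2^2,\qquad{\rm pr}(A,\ |v^{\rm T}V|\ge c_1\|v\|_2)\ge c_1.$$

The next lemma gives curvature, and shows that good weights exist.

LEMMA S2. *Under Assumptions 1–3:*

(i) *$H^2(\beta)\ge c\min(\|\beta-\beta^*\|_2^2,1)$ for all $\beta$;*

(ii) *for each unit vector $a$, there is a function $u_a(W)$, with $|u_a|\le C$, such that for all $\beta$,*
$$|E(u_a\delta_\beta)-a^{\rm T}(\beta-\beta^*)|\le C\{H^2(\beta)+\|\beta-\beta^*\|_2^2\}.$$

The remaining two lemmas control the empirical averages and the pilot estimator.

LEMMA S3. *Suppose that Assumption 1 holds and $N\ge L_s$. Fix $l\in\{1,2\}$ and a function $h(D)$ with $|h|\le1$. With probability at least $1-\exp(-10L_s)$, for all $\beta\in\mathcal B$ and both $g=\delta_\beta^2$ and $g=h\delta_\beta$,*
$$|P_lg-Eg|\le H^2(\beta)/10+C\epsilon^2.$$

LEMMA S4. *Under Assumptions 1 and 2, if $N\ge CL_s$, then the pilot (4) satisfies $H^2(\tilde\beta)+\|\tilde\beta-\beta^*\|_\infty^2\le C\epsilon^2$ with probability at least $1-\exp(-10L_s)$.*

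### S3·2. Proof of Theorem 1

We have $|\mathcal N_r|\le5^r\exp(L_r)\le\exp(3L_r)$, so the nets contain at most $\exp(4L_s)$ vectors in all. For every $j$, apply Lemma S4, and apply Lemma S3 with $l=2$ and $h=u_a/C$ for each of these vectors $a$. The total probability of failure is at most $p\{1+\exp(4L_s)\}\exp(-10L_s)\le1/(2p)$. We work outside this failure event.

*Upper bound for the bias.* Lemmas S4, S2(i) and S3 give $\|\tilde\beta-\beta^*\|_2^2+P_2\delta_{\tilde\beta}^2\le C\epsilon^2$. Choose $C_0$ so large that $\beta^*\in\mathcal C$ and $|u_a|\le C_0$.

Every $\beta\in\mathcal C$ now satisfies $\|\beta-\beta^*\|_2^2+P_2\delta_\beta^2\le4C_0\epsilon^2$, and hence $H^2(\beta)\le C\epsilon^2$ by Lemma S3. Lemmas S2(ii) and S3 give
$$\max_{\beta\in\mathcal C}|P_2(u_a\delta_\beta)-a^{\rm T}(\beta-\beta^*)|\le C\epsilon^2.$$
The values of $u_a$ at the $m$ pairs are feasible weights in (5). Subtracting the displayed expression at $\tilde\beta$ from that at $\beta$, we obtain
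$$b_a(\hat u_a)\le b_a(u_a)\le C\epsilon^2.\tag{S3}$$

*Upper bound for the noise.* Condition on the fold indicators, on the first fold, and on $(|D_{tj}|,D_{t,-j})$ in the second fold. The weights $\hat u_a$ are then fixed. By (2), the residuals $U_t$ in the second fold are independent, centred and bounded by 2. For $a\in\mathcal N_r$, Hoeffding's inequality gives
$$|P_2(\hat u_aU)|\le C(L_r/N)^{1/2}\tag{S4}$$
except with probability $2\exp(-7L_r)$. A union bound over $a$, $r$ and $j$ has total at most $2p^2(ep)^{-4}\le1/(2p)$.

*Combining the bounds.* By (S4), the criterion (6) is at most $CN^{-1/2}$ at $\beta^*$, and hence at $\hat\beta$. Therefore $|P_2(\hat u_a\delta_{\hat\beta})|\le C(L_r/N)^{1/2}$ for $a\in\mathcal N_r$.

Let $\Delta=\hat\beta-\beta^*$, and let $\|\Delta\|_{(r)}$ be the Euclidean norm of its $r$ entries of largest magnitude. Applying (S3) at $\hat\beta$ and at $\beta^*$, and using the net property, gives
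$$\|\Delta\|_{(r)}\le2\max_{a\in\mathcal N_r}|a^{\rm T}\Delta|\le C\{(L_r/N)^{1/2}+\epsilon^2\}\qquad(r=1,\ldots,s).\tag{S5}$$
The vector $\Delta$ has at most $2s$ nonzero entries. By (S1) and (S5), $\|\Delta\|_2\le2^{1/2}\|\Delta\|_{(s)}\le C(L_s/N)^{1/2}$. Hölder's inequality now gives (10).

Let $q>2$. If $s\lambda^2>1$, then $\|\Delta\|_q\le\|\Delta\|_2\le C\le Cs\lambda^2$. Otherwise take $r=\lceil s^2\lambda^2\rceil\le s$. By (S1), $\epsilon^2\le C(s\lambda^2+\lambda)\le Cr^{1/2}\lambda$, so
$$\|\Delta\|_{(r)}\le Cr^{1/2}\lambda\le C(\lambda+s\lambda^2).$$
This bounds the $\ell_q$ norm of the $r$ largest entries. Each remaining entry has magnitude at most $r^{-1/2}\|\Delta\|_{(r)}\le C\lambda$, and at most $2s$ of them are nonzero. This proves (11). ∎

## S4. PROOF OF THEOREM 2

In $\mathcal G_s$, the data are $\sum_iR_i\le2N$ independent and identically distributed vectors. Let $e_1$ and $e_2$ be the first two coordinate vectors.

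*The first term.* Take the binary vectors given by Lemma S9(i) on coordinates $2,\ldots,p$, and multiply them by $b=\{c\log(ep/s)/N\}^{1/2}$. For each resulting vector $\theta$, let $\Theta=I-e_1\theta^{\rm T}-\theta e_1^{\rm T}$. Since $\|\theta\|_2^2\le c$, this model lies in $\mathcal G_s$ for $c\le1/4$, and it has $\beta_1^*=\theta_{-1}$.

The Kullback–Leibler divergence of one observation from $N(0,I)$ is
$$\frac{\|\theta\|_2^2}{1-\|\theta\|_2^2}+\frac12\log(1-\|\theta\|_2^2)\le\frac43\|\theta\|_2^2.$$
The divergence of the sample is thus at most $3cL_s$, while the logarithm of the number of vectors is at least $L_s/10$. These vectors and zero are pairwise at $\ell_q$ distance at least $b(s/2)^{1/q}$. For small $c$, Lemma S9(ii) gives the first assertion.

*The second term.* Suppose that $s\le p^{1/2-\kappa}$. Then $\log(ep/s)\ge(\log p)/2$, so it remains to prove a lower bound of order $s\lambda^2$. For $s=1$, this follows from $\lambda^2\le\lambda$.

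For $s\ge2$, put $r=s-1$ and choose $r$ disjoint groups of $g=\lfloor(p-2)/r\rfloor$ coordinates in $\{3,\ldots,p\}$. Then $r/g\le4p^{-2\kappa}$. Let $\theta$ equal $b=c^{1/2}\lambda$ at one uniformly chosen coordinate in each group, and zero elsewhere. We have $\|\theta\|_2^2=rb^2\le2c\le1/4$ for small $c$.

Let $w=(e_1+e_2)/2^{1/2}$ and $\Sigma_\theta=I+w\theta^{\rm T}+\theta w^{\rm T}$. Then
$$\Sigma_\theta^{-1}=I+\frac{\|\theta\|_2^2ww^{\rm T}+\theta\theta^{\rm T}-w\theta^{\rm T}-\theta w^{\rm T}}{1-\|\theta\|_2^2}.$$
This matrix has eigenvalues in $[2/3,2]$ and differs from $I$ on $s+1$ coordinates. The model therefore lies in $\mathcal G_s$, and $|\beta^*_{12}|\ge rb^2/2\ge cs\lambda^2/4$.

Let $f_\theta$ be the $N(0,\Sigma_\theta)$ density. Gaussian integration gives
$$\int f_\theta f_{\theta'}/f_0=\det\{I-(\Sigma_\theta-I)(\Sigma_{\theta'}-I)\}^{-1/2}=(1-\theta^{\rm T}\theta')^{-1}.$$
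For independent draws, $\theta^{\rm T}\theta'=b^2J$ with $J\sim{\rm Bin}(r,1/g)$. If $4c\le\kappa$, the chi-squared divergence of the mixture of sample laws from the null law satisfies
$$1+\chi^2\le E\exp(4Nb^2J)\le\exp\{(r/g)(p^{4c}-1)\}\le\exp(16cp^{-\kappa}\log p)\le\exp(16c/\kappa).$$
For small $c$, the total variation distance is thus at most $1/2$. Every test between the null and the mixture then has an error probability of at least $1/4$. Applying this to the test that rejects when $|\hat\beta_{12}|\ge cs\lambda^2/8$ completes the proof. ∎

## S5. PROOF OF THEOREMS 3 AND 4

We need the following lemma, which is proved in §S6·5.

LEMMA S5. *Under Assumptions 1–4, for suitable $C_0$ and $N\ge Cs\log p$, the pilot (7) satisfies the following with probability at least $1-p^{-3}$:*
$$\|\tilde\beta-\beta^*\|_1\le Cs\lambda,\qquad\|\tilde\beta-\beta^*\|_2^2+E\big[1(|D_j|\le K)\{\tanh(\tilde\beta^{\rm T}\bar W)-\pi_{\beta^*}\}^2\big]\le Cs\lambda^2.$$

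*Proof of Theorem* 4. Let $\eta^2=C\epsilon^2$ in case (a) and $\eta^2=Cs\lambda^2$ in case (b). By Lemma S4 or S5, with probability at least $1-p^{-2}$, every $j$ satisfies
$$\|\tilde\beta_j-\beta_j^*\|_\infty^2+E\big[1(|D_j|\le K)\{\tanh(|D_j|\tilde\beta_j^{\rm T}\bar D_{-j}/2)-\tanh(\beta_j^{*\rm T}W_j)\}^2\big]\le\eta^2.\tag{S6}$$
We may assume that $\eta$ is small and that $1/\lambda\ge K$.

Fix $j\ne k$, and let $\rho_{jk}=\sum_{l\ne j,k}\beta^*_{jl}D_l$. Put
$$x_j=|D_j|\rho_{jk}/2,\qquad y_j=|D_j|\tilde\rho_{jk}/2,\qquad z=\beta^*_{jk}|D_jD_k|/2,$$
$$\nu_j=1\{\max(|D_j|,|D_k|)\le K\}\,|\tanh x_j-\tanh y_j|,$$
and define $x_k$, $y_k$ and $\nu_k$ symmetrically.

When $\max(|D_j|,|D_k|)\le K$, we have $|z|\le K^3/2$, and the two arguments of $\tanh$ in (S6) are
$$y_j+zY_k+(\tilde\beta_{jk}-\beta^*_{jk})|D_j|D_k/2\qquad\text{and}\qquad x_j+zY_k.$$
The inequality $\cosh(u+z)\le e^{|z|}\cosh u$ implies $|\tanh x-\tanh y|\le e^{2|z|}|\tanh(x+z)-\tanh(y+z)|$. Since $\tanh$ is 1-Lipschitz, (S6) gives
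$$E(\nu_j^2+\nu_k^2)\le C\eta^2.\tag{S7}$$

*The mean of the estimating function.* Condition on $|D_j|$, $|D_k|$ and the other coordinates of $D$; these determine $\omega_{jk}$. When $\omega_{jk}=1$, Proposition 1 shows that $(Y_j,Y_k)\in\{-1,1\}^2$ has mass function $Z^{-1}\exp(zY_jY_k+x_jY_j+x_kY_k)$, where $Z\ge4e^{-|z|}\cosh x_j\cosh x_k$. Summing over the four cells, the conditional mean of $\psi_{jk}(\beta^*_{jk})$ is
$$4\omega_{jk}Z^{-1}\sinh(x_j-y_j)\sinh(x_k-y_k).\tag{S8}$$
Now $\sinh(x-y)=\cosh x\cosh y\,(\tanh x-\tanh y)$, and $|y_j|,|y_k|\le3K^3/2$ when $\omega_{jk}=1$. Hence (S8) is at most $C\nu_j\nu_k$ in absolute value. The same calculation applies to each pair in the second fold.

*The slope.* For $|\theta|\le K$, (8) gives
$$c\omega_{jk}\le|\psi_{jk}(\theta)|\le C,\qquad\partial\psi_{jk}(\theta)/\partial\theta\le-c\omega_{jk}.\tag{S9}$$
On $G_j\cap G_k$, we have $|\rho_{jk}|,|\rho_{kj}|\le2K^2$. If $\omega_{jk}=0$ there, then, after possibly exchanging $j$ and $k$, we have $|x_j|\le K^3$ and $|x_j-y_j|\ge K/2$. By (S2), this forces $\nu_j\ge c$. Therefore
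$$\omega_{jk}\ge1(G_j\cap G_k)-C(\nu_j^2+\nu_k^2).\tag{S10}$$

*The error bound.* Let $E_2f=(2/m)\sum_t(1-I_t)Ef(D_t)$, so that $E_2f\le2Ef$ for $f\ge0$. By Assumption 2 and Hoeffding's inequality for the $I_t$, we have $E_21(G_j\cap G_k)\ge1/(2K)$ for all $j\ne k$, except with probability $p^{-2}$. On this event and (S6), the bounds (S7), (S8) and (S10) yield
$$|E_2\psi_{jk}(\beta^*_{jk})|\le C\eta^2,\qquad E_2\omega_{jk}\ge1/(4K).\tag{S11}$$

Condition on the fold indicators and the first fold, and apply Hoeffding's inequality again. Except with probability $p^{-2}$, all $j\ne k$ satisfy
$$|P_2\psi_{jk}(\beta^*_{jk})|\le C(\lambda+\eta^2),\qquad P_2\omega_{jk}\ge1/(8K).$$
By (9) and (S9),
$$c|\check\beta_{jk}-\beta^*_{jk}|\le|P_2\psi_{jk}(\check\beta_{jk})-P_2\psi_{jk}(\beta^*_{jk})|\le2|P_2\psi_{jk}(\beta^*_{jk})|.$$
The first assertion follows from (S1), because the total probability of failure is at most $3p^{-2}\le p^{-1}$.

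*The limiting distribution.* Condition as above, on the event where (S6) and (S11) hold; its probability tends to one. The variables $\psi_t=\psi_{tjk}(\beta^*_{jk})$ in the second fold are independent and uniformly bounded. By (S7), (S8) and (S1), their conditional means satisfy $\sum_t|E\psi_t|\le Cm\eta^2=o(m^{1/2})$. By (S9) and (S11), $\sum_tE\psi_t^2\ge cm$.

It follows that $\sum_t{\rm var}(\psi_t)/\sum_tE\psi_t^2\to1$. By Chebyshev's inequality, $\sum_t\psi_t^2/\sum_tE\psi_t^2\to1$ in probability. Lyapunov's theorem and Slutsky's lemma give the normal limit. All these bounds are uniform over the conditioning event, so the limit also holds unconditionally. ∎

*Proof of Theorem* 3. Work on the event used for the error bound in Theorem 4(b), on which Lemma S5 holds for every $j$. For large $C_1$, the interval in step 3 of Algorithm 2 contains $\beta^*_{jk}$. Hence
$$|\hat\beta_{jk}-\beta^*_{jk}|\le\min(|\tilde\beta_{jk}-\beta^*_{jk}|,2\tau).$$
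The $\ell_1$, $\ell_2$ and $\ell_\infty$ errors are thus at most $Cs\lambda$, $Cs^{1/2}\lambda$ and $C\lambda(1+s\lambda)$. The result follows from $\|v\|_q\le\|v\|_1^{2/q-1}\|v\|_2^{2-2/q}$ for $q\le2$, and $\|v\|_q\le\|v\|_2^{2/q}\|v\|_\infty^{1-2/q}$ for $q\ge2$. ∎

## S6. PROOF OF THE LEMMAS

### S6·1. Proof of Lemma S1

We use the Hubbard–Stratonovich transform. The matrix $Q=B^*/2+KI$ is positive definite by Assumption 3. Let $\gamma\sim N(0,Q)$ be independent of $D$, and put $\zeta=QD+\gamma$. As a function of $d$, the density of $\zeta$ given $D=d$ is proportional to
$$\exp(\zeta^{\rm T}d-d^{\rm T}B^*d/4-K\|d\|_2^2/2).$$
Let $\mathcal F=\sigma(|D|,\zeta)$. By Proposition 1, the law of $D$ given $\mathcal F$ is proportional to $\exp(\zeta^{\rm T}d)$ on $\{d:|d|=|D|\}$. Its coordinates are therefore independent.

Obtain $D'$ by independently redrawing, from this conditional law, each coordinate $k\ne j$ with $\max(|D_j|,|D_k|)\le K$. Given $\mathcal F$, the pair $(D,D')$ is exchangeable, and the $V_k$ are independent, symmetric and bounded by $K^2$. For a unit vector $v$, it follows that
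$$E\{(v^{\rm T}V)^2\mid\mathcal F\}\le K^4,\qquad E\{(v^{\rm T}V)^4\mid\mathcal F\}\le3K^8.$$
For a redrawn coordinate, $E(V_k^2\mid\mathcal F)=D_j^2D_k^2/\{2\cosh^2(\zeta_k|D_k|)\}$.

Let $F_k=\{K^{-1}\le|D_k|\le K,\ |\zeta_k|\le4K^2\}$, which belongs to $\mathcal F$. We have $\zeta_k=(B^*D)_k/2+KD_k+\gamma_k$, with $\gamma_k\sim N(0,K)$. Thus $F_k$ contains $G_k\cap\{|\gamma_k|\le2K^{1/2}\}$. Independence and Chebyshev's inequality give ${\rm pr}(F_j\cap F_k)\ge1/(2K)$.

The variable $\Gamma=1(F_j)\sum_{k\ne j}v_k^21(F_k)$ lies in $[0,1]$ and has mean at least $1/(2K)$. Hence $\Gamma\ge1/(4K)$ with probability at least $1/(4K)$. On that event, $F_j$ holds and $E\{(v^{\rm T}V)^2\mid\mathcal F\}\ge c$. The conditional Paley–Zygmund inequality now gives a constant $c_1>0$ such that
$${\rm pr}(F_j,\ |v^{\rm T}V|\ge c_1)\ge2c_1.$$

On $F_j$, we have $|\beta^{*\rm T}W|=|D_j|\,|\zeta_j-KD_j-\gamma_j|\le K(5K^2+|\gamma_j|)$. So ${\rm pr}(F_j,\ |\beta^{*\rm T}W|>M)\le c_1/2$ for large $M$. By conditional exchangeability, the same bound holds for $W'$. Subtracting these two probabilities completes the proof. ∎

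### S6·2. Proof of Lemma S2

Let $\Delta=\beta-\beta^*$, $\xi=\Delta^{\rm T}W$ and $\xi'=\Delta^{\rm T}W'$. Exchangeability and (S2) give
$$E\{1(A)(\tanh^2\xi+\tanh^2\xi')\}\le CH^2(\beta).\tag{S12}$$
By Lemma S1, with probability at least $c_1$, the event $A$ holds and $\max(|\xi|,|\xi'|)\ge c_1\|\Delta\|_2/2$. This proves (i).

For (ii), consider the functions $g(W,W')$ with $|g|\le c_1^{-2}1(A)$. They form a convex, weakly compact subset of $L_2$, so the vectors $E(gV)$ form a compact convex set. Its support function at $v$ is $c_1^{-2}E\{1(A)|v^{\rm T}V|\}$, which is at least $\|v\|_2$ by Lemma S1. The set therefore contains the unit ball, and we can choose $g$ with $E(gV)=a$.

Replacing $g(W,W')$ by $\{g(W,W')-g(W',W)\}/2$ preserves both the bound and this identity. We may thus take $g$ antisymmetric. Define
$$u_a(W)=2\cosh^2(\beta^{*\rm T}W)\,E(g\mid W).$$
This vanishes when $|\beta^{*\rm T}W|>M$, so it is bounded by a constant. By (S2) and (S12), $E(u_a\delta_\beta)$ differs by at most $CH^2(\beta)$ from
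$$2E(g\tanh\xi)=E\{g(\tanh\xi-\tanh\xi')\}.$$

On the other hand, $E\{g(\xi-\xi')\}=a^{\rm T}\Delta$. The derivative of $x-\tanh x$ is $\tanh^2x$, so
$$|\tanh\xi-\tanh\xi'-(\xi-\xi')|\le|\Delta^{\rm T}V|\max(\tanh^2\xi,\tanh^2\xi').$$
By the Cauchy–Schwarz inequality, Lemma S1 and (S12), the expectation of the right-hand side on $A$ is at most $C\|\Delta\|_2H(\beta)$. This proves (ii). ∎

### S6·3. Proof of Lemma S3

We use symmetrisation with an offset, as in Liang et al. (2015). Let $Z_t=(I_t,D_t)$, and let $\iota$ be the indicator of fold $l$. Let $\mathcal H$ consist of the functions $f=\pm\iota g/4$, where $g=\delta_\beta^2$ or $g=h\delta_\beta$ and $\beta\in\mathcal B$. Each satisfies $|f|\le1$ and is a 1-Lipschitz function of $\pi_\beta$.

There are at most $\exp(L_s)$ supports. By Lemma S7, for every probability measure, $\mathcal H$ has an $L_1$ net of radius $s/N$ with at most $\exp(CN\epsilon^2)$ elements. Suprema over $\mathcal H$ are measurable, by continuity in $\beta$.

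Let $\theta=1/30$ and
$$\Xi=\sup_{f\in\mathcal H}\sum_t\{f(Z_t)-Ef(Z_t)-\theta f^2(Z_t)-\theta Ef^2(Z_t)\}.$$
Take independent copies $Z_t'$ and independent random signs $\sigma_t$. Jensen's inequality, followed by exchanging $Z_t$ and $Z_t'$, gives
$$Ee^{\theta\Xi}\le E\exp\Big(\theta\sup_{f\in\mathcal H}\sum_t\big[\sigma_t\{f(Z_t)-f(Z_t')\}-\theta\{f^2(Z_t)+f^2(Z_t')\}\big]\Big).$$

Condition on both samples, and replace $\mathcal H$ by a net for their pooled empirical measure. This changes the supremum by at most $(1+2\theta)2ms/N\le6s$. For each fixed $f$, the expectation over the signs of the exponential is at most one, because $\cosh\{\theta(x-y)\}\le\exp\{\theta^2(x^2+y^2)\}$. Hence $Ee^{\theta\Xi}\le\exp(CN\epsilon^2)$. By Markov's inequality, $\Xi\le CN\epsilon^2$ with probability at least $1-\exp(-10L_s)$.

Since $f^2\le\iota\delta_\beta^2/4$, on this event
$$|P_lg-Eg|\le\theta\{P_l\delta_\beta^2+H^2(\beta)\}+C\epsilon^2.$$
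Taking $g=\delta_\beta^2$ gives $P_l\delta_\beta^2\le2H^2(\beta)+C\epsilon^2$. Substituting this into the last display proves the lemma. ∎

### S6·4. Proof of Lemma S4

Since $\beta^*\in\mathcal B$, (4) gives $P_1\delta_{\tilde\beta}^2\le2P_1(U\delta_{\tilde\beta})$. By (2), $E(U\delta_\beta)=0$ for every $\beta$. Lemma S3 with $l=1$ and $h=U/2$ yields
$$\tfrac9{10}H^2(\tilde\beta)\le\tfrac4{10}H^2(\tilde\beta)+C\epsilon^2,$$
so $H^2(\tilde\beta)\le C\epsilon^2$.

For $k\ne j$, let $D^{(k)}$ be $D$ with the sign of its $k$th coordinate reversed. Proposition 1 gives $Ef(D)=E[f(D^{(k)})\exp\{-D_k(B^*D)_k\}]$ for $f\ge0$. Consequently,
$$2H^2(\beta)\ge e^{-K^2}E\big[1(G_j\cap G_k)\{\delta_\beta^2(D)+\delta_\beta^2(D^{(k)})\}\big].$$
On $G_j\cap G_k$, we have $|\beta^{*\rm T}W|\le2K^3$ at both $D$ and $D^{(k)}$. The two values of $(\beta-\beta^*)^{\rm T}W$ differ by at least $|(\beta-\beta^*)_k|/K^2$. By (S2) and Assumption 2, it follows that $H^2(\beta)\ge c\min(\|\beta-\beta^*\|_\infty^2,1)$. Since $\epsilon$ is small, the lemma follows. ∎

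### S6·5. Proof of Lemma S5

The localisation argument follows van de Geer (2008). Let $\phi_\beta$ be the loss in (7), and let $S$ be the support of $\beta^*$. Put
$$\bar x=\beta^{*\rm T}\bar W,\qquad\bar H^2(v)=E\{\tanh(\bar x+v^{\rm T}\bar W)-\tanh\bar x\}^2,\qquad O=\Big\{\max_{k\in S}|D_k|>1/\lambda\Big\}.$$
Assumption 4 and the sample size condition give ${\rm pr}(O)\le Ks\lambda^4\le\lambda^2$ and $1/\lambda\ge K$. In this proof $\bar W_k$ denotes a coordinate of $\bar W$; it satisfies $E(\bar W_k^2)\le C$ and $\lambda|\bar W_k|\le K/2$.

*The population loss.* Outside $O$, either $\bar W=0$ or $\bar x=\beta^{*\rm T}W$. By (2),
$$|E\{(\tanh\bar x-Y)\bar W_k\}|\le2E\{|\bar W_k|1(O)\}\le C\lambda.$$
A function with $0\le f''\le1$ satisfies $f(y)-f(x)-f'(x)(y-x)\ge\{f'(y)-f'(x)\}^2/2$. Applying this to $\log\cosh$ gives
$$E(\phi_{\beta^*+v}-\phi_{\beta^*})\ge\bar H^2(v)/2-C\lambda\|v\|_1.\tag{S13}$$

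*Curvature.* Let $\bar W'$ be computed from $D'$ in Lemma S1. Only coordinates of magnitude at most $K$ are redrawn, and only when $|D_j|\le K$, so $\bar W-\bar W'=V$. For $v\ne0$, the event $A\cap O^{\rm c}\cap\{|v^{\rm T}V|\ge c_1\|v\|_2\}$ is symmetric in $(D,D')$ and has probability at least $c_1/2$. On it, $|D_j|\le K$, and so $|\beta^{*\rm T}\bar W|$ and $|\beta^{*\rm T}\bar W'|$ are at most $M$. Exchangeability and (S2) give, as in Lemma S2(i),
$$\bar H^2(v)\ge c_2\min(\|v\|_2^2,1).\tag{S14}$$

*The empirical loss.* For fixed $\varrho>0$, let $Z=\sup_{\|v\|_1\le\varrho}|(P_1-E)(\phi_{\beta^*+v}-\phi_{\beta^*})|$. The loss is 2-Lipschitz in $\beta^{\rm T}\bar W$, so Lemma S8 gives
$$E\exp\Big(\frac{m\lambda Z}{16\varrho}\Big)\le E\exp\Big(\lambda\Big\|\sum_t\sigma_t\bar W_t\Big\|_\infty\Big)\le2p\max_k\prod_tE\cosh(\lambda\bar W_{tk})\le2p\exp(Cm\lambda^2).$$
Since $(\log p)/2\le m\lambda^2\le\log p$, we have $Z\le C\lambda\varrho$ with probability at least $1-p^{-3}$. With (S13), this yields
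$$P_1(\phi_{\beta^*+v}-\phi_{\beta^*})\ge\bar H^2(v)/2-C_2\lambda\varrho\qquad(\|v\|_1\le\varrho),\tag{S15}$$
where $C_2$ does not depend on $C_0$ or $\varrho$.

*Localisation.* Take $C_0=4C_2$, $\Lambda=C_0\lambda$ and $\varrho=16\Lambda s/c_2$. Let $\Delta=\tilde\beta-\beta^*$, which we may assume is nonzero. Put $v=\vartheta\Delta$, where $\vartheta=\min(1,\varrho/\|\Delta\|_1,1/\|\Delta\|_2)$.

By convexity, the objective in (7) is no larger at $\beta^*+v$ than at $\beta^*$. Also $\|\beta^*\|_1-\|\beta^*+v\|_1\le2s^{1/2}\|v\|_2-\|v\|_1$. Hence (S15) and (S14) give
$$\bar H^2(v)/2+\Lambda\|v\|_1\le2\Lambda s^{1/2}\|v\|_2+\Lambda\varrho/4\le\bar H^2(v)/4+\Lambda\varrho/2.$$
Thus $\|v\|_1\le\varrho/2$ and $c_2\|v\|_2^2\le\bar H^2(v)\le2\Lambda\varrho\le Cs\lambda^2$. The sample size condition makes $\|v\|_2<1$, so $\vartheta=1$ and $v=\Delta$. Finally, the expectation in the lemma is at most $2\bar H^2(\Delta)+8\,{\rm pr}(O)\le Cs\lambda^2$. ∎

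## S7. STANDARD INEQUALITIES

LEMMA S6 (Hoeffding; Paley–Zygmund). *If $Z_1,\ldots,Z_m$ are independent and centred, with $|Z_t|\le b$, then ${\rm pr}(|\sum_tZ_t|>x)\le2\exp\{-x^2/(2mb^2)\}$. If $Z\ge0$ and $0<EZ^2<\infty$, then ${\rm pr}(Z\ge EZ/2)\ge(EZ)^2/(4EZ^2)$.*

LEMMA S7 (van der Vaart & Wellner, 1996, Theorem 2.6.7 and Lemmas 2.6.15 and 2.6.18). *For any probability measure on $\mathbb R^s$ and any $0<x<1$, the class $\{w\mapsto\tanh(\beta^{\rm T}w):\beta\in\mathbb R^s\}$ has an $L_1$ net of radius $x$ with at most $(C/x)^{s+2}$ elements, where $C$ is an absolute constant.*

LEMMA S8 (Ledoux & Talagrand, 1991, Lemma 6.3 and Theorem 4.12). *Let $F$ be convex and increasing, and let $\sigma_t$ be independent random signs. For independent $Z_t$ and a countable class of bounded functions $f$,*
$$EF\Big[\sup_f\Big|\sum_t\{f(Z_t)-Ef(Z_t)\}\Big|\Big]\le EF\Big\{2\sup_f\Big|\sum_t\sigma_tf(Z_t)\Big|\Big\}.$$
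*For a bounded set $\mathcal T\subset\mathbb R^m$ and 1-Lipschitz functions $\varphi_t$ with $\varphi_t(0)=0$,*
$$EF\Big\{\frac12\sup_{x\in\mathcal T}\Big|\sum_t\sigma_t\varphi_t(x_t)\Big|\Big\}\le EF\Big(\sup_{x\in\mathcal T}\Big|\sum_t\sigma_tx_t\Big|\Big).$$

LEMMA S9. (i) (Massart, 2007, Lemma 4.10). *If $1\le s\le d/4$, there are $J$ vectors in $\{0,1\}^d$, each with exactly $s$ ones, with pairwise Hamming distances greater than $s/2$ and $\log J\ge(s/5)\log(d/s)$.*

(ii) (Tsybakov, 2009, Theorem 2.5). *Let $J\ge2$, and let the parameters $\theta_0,\ldots,\theta_J$ be pairwise at distance at least $2x$. Suppose that the Kullback–Leibler divergence of each corresponding law from the law at $\theta_0$ is at most $(\log J)/20$. Then every estimator has error at least $x$, with probability at least $1/4$, at one of these parameters.*
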